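# A Rounding Proof of a Corrected Equivalence Theorem for Topology Verification in Natural Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a natural gas network needs to know which pipelines are in service. Wang and Blum proposed to verify this with a semidefinite relaxation of the generalized likelihood ratio test (GLRT). Their main theorem asserts that the relaxation is exact for every topology once there are enough observations. We show, using a network with two pipelines, that the theorem is false as stated. We then give a short proof of a corrected version. The relaxation is exact for the true topology under an explicit condition on the number of observations, provided that the flows seen by the flow and injection sensors are nonzero and are determined by those sensors. For a fixed threshold, the relaxed and standard tests eventually make the same decision, provided that the two hypotheses are separated and the same sensor requirement holds under the false hypothesis. Both results follow from taking square roots of the diagonal of a relaxed solution. No duality theory or external exactness theorem is used.

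**Index Terms:** Natural gas networks, topology verification, semidefinite relaxation, rounding.

## I. Introduction

Control decisions in a natural gas network rest on a stored description of its topology, and a fault or an attack can make that description wrong. The GLRT checks the description against noisy sensor data, but it requires a nonconvex maximum likelihood (ML) problem to be solved for each candidate topology. It is therefore useful to know when a convex relaxation gives the same answer.

Several publications bear on this question. In [1], Wang and Blum introduce the Relaxed GLRT and state, as their Theorem 2, that it coincides with the Standard GLRT for sufficiently many observations. Their proof appeals to [2], where So gives an exactness criterion for the detection of binary signals. In [3], the authors restate that criterion and show that it does not extend to larger phase-shift keying alphabets. In [4], Cifuentes, Agarwal, Parrilo and Thomas prove low-noise exactness for quadratic programs with a strictly convex objective under a constraint qualification, and for more general objectives under further assumptions. Their proof constructs Lagrange multipliers, controls them as the noise vanishes, and checks the Hessian of the Lagrangian. This is the closest earlier result that we know. When all pressures and flows are observed, it gives low-noise exactness for the true topology in the settings of our Theorems 1 and 3. In [5], Zhang solves quadratic programs with constraints on the squared variables by taking square roots of the diagonal of a relaxed solution. His argument needs a sign pattern in the objective, which injection sensors destroy in general.

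Theorem 2 of [1] cannot be proved at its stated strength, because it is false (Section V). Our positive results therefore carry additional hypotheses. To prove them we borrow the rounding of [5] and replace the sign pattern by one estimate: when the residual is small, rounding costs no more than the relaxed solution already pays for not having rank one. The argument needs no multipliers or optimality conditions, gives explicit constants, and allows any placement of pressure sensors.

### A. Notation and organization

The symbol $\odot$ denotes the entrywise product, $\|\cdot\|$ the Euclidean norm, and $W\succeq0$ a symmetric positive semidefinite matrix. We set $\operatorname{sgn}(0)=1$. The index $n$ refers to a pressure coordinate and $l$ to a flow coordinate.

Sections II and III recall the model and the test. Section IV gives the corrected theorems, Section V the counterexamples, and Section VI the conclusions. Two proofs appear in the appendices.

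## II. Natural Gas Network Model

We use the model of [1]. There are nodes $0,\dots,N$ and pipelines $1,\dots,L$, and the reference pressure $p_0$ is known. A topology has an incidence matrix $[a\ \ A]$, where the column $a$ belongs to node $0$. The row of a closed (employed) pipeline has $+1$ at its start node and $-1$ at its end node. The row of an open pipeline is zero.

Let $\alpha_l>0$ be the compressor ratios and $c_l>0$ the pipeline characteristic values. Obtain $[b\ \ B]$ from $[a\ \ A]$ by replacing the $+1$ in row $l$ by $\alpha_l$. A state $\omega=(p,\phi)\in\mathbb R^{N+L}$ of pressures and flows is *feasible* for $A$ if it satisfies the constraint [1, (17)],

$$B(p\odot p)-c\odot\phi\odot\phi+p_0^2\,b=0. \tag{1}$$

The injections are $q=A^T\phi$. Note that (1) involves only the squares of the coordinates, and that it forces zero flow on open pipelines. We write $A_*$ for the true topology and $\omega_*$ for the true state, which is feasible for $A_*$.

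## III. Topology Verification

At times $t=1,\dots,T_a$, sensors report pressures, flows and injections. The errors $n_p[t],n_\phi[t],n_q[t]$ have independent zero-mean Gaussian entries with variances $\sigma_p^2,\sigma_\phi^2,\sigma_q^2$. The $0/1$ vectors $\delta_p,\delta_\phi,\delta_q$ indicate which sensors are present.

Put $D_p=\operatorname{diag}(\delta_p)/\sigma_p$, and define $D_\phi$ and $D_q$ likewise. Let $\bar p,\bar\phi,\bar q$ be the time averages of the readings, with zeros where there is no sensor. Define

$$G_A\omega=(D_pp,\ D_\phi\phi,\ D_qA^T\phi),\qquad y=(D_p\bar p,\ D_\phi\bar\phi,\ D_q\bar q).$$

Completing the square in the log-likelihood of the data $v$ gives

$$\ln g(v|\omega,A)=C_0-\frac{T_a}{2}R_A(\omega)^2,\qquad R_A(\omega)=\|G_A\omega-y\|, \tag{2}$$

where $C_0$ does not depend on $A$ or $\omega$. With $n[t]=(D_pn_p[t],D_\phi n_\phi[t],D_qn_q[t])$, the residual of the true state is

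$$\varepsilon=R_{A_*}(\omega_*)=\frac1{T_a}\Big\|\sum_{t=1}^{T_a}n[t]\Big\|. \tag{3}$$

If there are $m$ sensors, then $T_a\varepsilon^2\sim\chi^2_m$. By the strong law of large numbers, $\varepsilon\to0$ almost surely.

The *original ML* value $\mu(A)$ is the supremum of (2) over feasible states. The hypothesis $H_0$ says that $A_*$ is the topology $A_{H_0}$ that the operator expects, and $H_1$ says that it is another candidate. The Standard GLRT with threshold $\rho$ is

$$\max_{A\ne A_{H_0}}\mu(A)-\mu(A_{H_0})\ \underset{H_0}{\overset{H_1}{\gtrless}}\ \ln\rho. \tag{4}$$

## IV. Relaxed GLRT

Both (1) and (2) are affine in the outer product of the vector $(\omega,1)$ with itself. The relaxation in [1] replaces this product by any $X\succeq0$ whose last diagonal entry is $1$. By the Schur complement, these are the matrices

$$X=\begin{bmatrix}\omega\omega^T+W&\omega\\ \omega^T&1\end{bmatrix},\qquad W\succeq0.$$

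We call $(\omega,W)$ a *feasible pair* if $X$ meets the relaxed constraints, that is, if (1) holds with each $\omega_i^2$ replaced by $\omega_i^2+W_{ii}$. The relaxed objective is (2) with $R_A$ replaced by

$$\tilde R_A(\omega,W)=\sqrt{R_A(\omega)^2+\operatorname{Tr}(G_A^TG_AW)}. \tag{5}$$

Let $r(A)$ be the infimum of $R_A$ over feasible states, and $\tilde r(A)$ the infimum of $\tilde R_A$ over feasible pairs. The original ML value and the *relaxed ML* value are then

$$\mu(A)=C_0-\frac{T_a}2r(A)^2,\qquad \xi(A)=C_0-\frac{T_a}2\tilde r(A)^2. \tag{6}$$

Taking $W=0$ shows that $\tilde r(A)\le r(A)$. The Relaxed GLRT is (4) with $\xi$ in place of $\mu$.

Theorem 2 of [1] asserts that $\mu(A)=\xi(A)$ whenever

$$T_a>\max\left(\Big\|\delta_p\odot\sum_tn_p[t]\Big\|_\infty,\ \Big\|\delta_\phi\odot\sum_tn_\phi[t]\Big\|_\infty,\ \frac{\|A\operatorname{diag}(\delta_q)\sum_tn_q[t]\|_\infty}{\eta_{\min}[A\operatorname{diag}(\delta_q)A^T]}\right), \tag{7}$$

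where $\eta_{\min}$ is the smallest nonzero eigenvalue. It also asserts that the two tests are equivalent when (7) holds for all $A$.

To state the correction, call a closed pipeline *observed* if it has a flow meter or if one of its ends has an injection sensor. Let $K$ be the set of observed pipelines of $A$, and let $Q$ be the principal submatrix of $D_\phi^2+AD_q^2A^T$ indexed by $K$. Denote the smallest and largest eigenvalues of $Q$ by $\eta=\eta(A)$ and $\zeta=\zeta(A)$. If $K$ is empty, set both to $1$. The condition $\eta>0$ says that noise-free flow and injection readings determine the observed flows.

**Lemma 1 (Rounding).** *Let $(\omega,W)$ be a feasible pair for $A$, with $\omega=(p,\phi)$. Define $\hat\omega=(\hat p,\hat\phi)$ by*

$$\hat p_n=\operatorname{sgn}(\bar p_n)\sqrt{p_n^2+W_{nn}},\qquad \hat\phi_l=\operatorname{sgn}(\phi_l)\sqrt{\phi_l^2+W_{ll}},$$

*and put $s=R_A(\hat p,\phi)$ and $w=\eta\sum_{l\in K}W_{ll}$. Then $\hat\omega$ is feasible, and*

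$$\sqrt{s^2+w}\le\tilde R_A(\omega,W), \tag{8}$$

$$R_A(\hat\omega)\le s+\sqrt\zeta\,\|(\hat\phi-\phi)_K\|. \tag{9}$$

*Proof.* Feasibility holds because $\hat\omega_i^2=\omega_i^2+W_{ii}$. On an open pipeline $\phi_l^2+W_{ll}=0$, so $\phi_l$, $\hat\phi_l$ and row $l$ of $W$ vanish. A closed pipeline outside $K$ has a zero column in $G_A$. Hence only the flows in $K$ matter, and (9) is the triangle inequality.

For the same reason, the trace in (5) equals $\sum_n\delta_{p,n}W_{nn}/\sigma_p^2+\operatorname{Tr}(QW_{KK})$, and the last term is at least $w$. Since $\hat p_n\bar p_n\ge p_n\bar p_n$, we also have

$$(\hat p_n-\bar p_n)^2\le(p_n-\bar p_n)^2+W_{nn}. \tag{10}$$

Multiplying (10) by $\delta_{p,n}/\sigma_p^2$, summing over $n$ and substituting in (5) gives (8). ∎

**Theorem 1 (Equivalence of the Relaxed and Original ML at Small Residual).** *Let $A$ be a topology with $\eta>0$. Let $\omega^\circ$ be a feasible state with $|\phi_l^\circ|\ge\phi_{\min}>0$ for all $l\in K$. If*

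$$R_A(\omega^\circ)\le\tau:=\frac{\eta\,\phi_{\min}}{3\sqrt\zeta}, \tag{11}$$

*then $\mu(A)=\xi(A)$. For the true topology and the true state, (11) reads*

$$T_a\ \ge\ \frac{3\sqrt\zeta}{\eta\,\phi_{\min}}\,\Big\|\sum_{t=1}^{T_a}n[t]\Big\|. \tag{12}$$

*If in addition every closed pipeline is observed and every pressure is measured, with $\bar p_n\neq0$, then every optimal $X$ has rank one.*

*Proof.* See Appendix A. ∎

The reason for the theorem is visible in Lemma 1. Away from zero the square root is Lipschitz, so rounding raises the residual $s$ by at most a constant multiple of $w$. The relaxed solution pays at least $\sqrt{s^2+w}-s$, which is a larger multiple of $w$ when its residual is small.

By (3), condition (12) fails with probability $\Pr(\chi_m^2>T_a\tau^2)$, and almost surely it holds for all large $T_a$.

For a wrong topology the residual usually stays large, and $\mu$ and $\xi$ can remain different. The decisions can still agree, because the same rounding loses only a constant factor.

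**Theorem 2 (Agreement of the Two Decisions).** *Suppose there are constants $\kappa,\Delta>0$ such that every topology $A$ belonging to the false hypothesis satisfies $\eta(A)>0$, $\zeta(A)\le\kappa\,\eta(A)$, and*

$$\|G_A\omega-G_{A_*}\omega_*\|\ge\Delta\quad\text{for all states $\omega$ feasible for $A$}.$$

*Put $d=\Delta/\sqrt{1+\kappa}$. If*

$$T_a>\max\left(\frac4d\Big\|\sum_{t=1}^{T_a}n[t]\Big\|,\ \frac{4|\ln\rho|}{d^2}\right), \tag{13}$$

*then the Standard and Relaxed GLRT both select the true hypothesis. For fixed $\rho$, almost surely this happens for all large $T_a$.*

*Proof.* Let $A$ belong to the false hypothesis, and apply Lemma 1 to any feasible pair. Since $(\hat\phi_l-\phi_l)^2\le W_{ll}$, the Cauchy–Schwarz inequality gives

$$R_A(\hat\omega)\le s+\sqrt{\kappa w}\le\sqrt{1+\kappa}\;\tilde R_A(\omega,W).$$

Thus $r(A)\le\sqrt{1+\kappa}\,\tilde r(A)$. The triangle inequality gives $r(A)\ge\Delta-\varepsilon$, and (13) gives $\varepsilon<d/4$. Therefore

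$$r(A)\ge\tilde r(A)\ge\frac{3d}4,\qquad \tilde r(A_*)\le r(A_*)\le\frac d4.$$

By (6), in either test the best value under the true hypothesis exceeds the best value under the false one by at least $T_ad^2/4>|\ln\rho|$. ∎

The separation $\Delta>0$ says that the false hypothesis cannot imitate the noise-free readings. Theorem 2 does not need nonzero flows.

### A. The Sensor Placement Used in the Experiments of [1]

The experiments in [1] measure all pressures, all injections, and the flows on all fixed pipelines. Every closed pipeline is then observed, and a null vector of $Q$ is a circulation on the closed changeable pipelines. Hence $\eta>0$ whenever the changeable pipelines contain no cycle (ignoring directions). This holds for both networks in [1, Tables VII and VIII]. For such placements we can also allow some zero flows.

**Theorem 3 (Pipelines with Zero Flow).** *Suppose that $\eta(A_*)>0$, that every closed pipeline of $A_*$ is observed, and that all true pressures are positive and measured. Suppose also that the closed pipelines with zero true flow contain no cycle. Then $\mu(A_*)=\xi(A_*)$ whenever $\varepsilon$ is sufficiently small.*

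*Proof.* See Appendix B. ∎

## V. Counterexamples

So's criterion, as restated in [3, Theorem 2.1], concerns data $Hx+e$ with $x\in\{\pm1\}^k$. For real data, it says that the relaxation is exact if $\lambda_{\min}(H^TH)>\|H^Te\|_\infty$. Three features of that setting are lost in (7):

1. The noise is the residual at a feasible point.
2. The unknowns have magnitude one.
3. The eigenvalue is the smallest one, even when that is zero.

Each loss gives a counterexample. All three use one network, with $N=1$ and two pipelines from node $0$ to node $1$. We take $p_0=7$, $\alpha_l=1$, $c_l=48$ and unit variances. Pipeline 1 is fixed. Pipeline 2 is closed in the topology $A_c$ and open in the topology $A_o$. Writing $p$ for $p_1$, we have

$$A_c:\quad 48\phi_1^2=48\phi_2^2=49-p^2,\qquad q=-\phi_1-\phi_2,$$

$$A_o:\quad 48\phi_1^2=49-p^2,\quad \phi_2=0,\qquad q=-\phi_1.$$

Condition (7) holds for both topologies whenever all the averaged errors have magnitude less than $1$.

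First install all four sensors, and consider the averages

$$(\bar p,\bar\phi_1,\bar\phi_2,\bar q)=(1,1,0,-1). \tag{14}$$

A feasible state of $A_c$ has $\phi_2=\pm\phi_1$ and $|p|\le7$. With $u=|\phi_1|$,

$$|p-1|\ge\frac{|p^2-1|}{|p|+1}\ge6|1-u^2|\ge6|1-u|.$$

The flow and injection terms of $R_{A_c}^2$ add up to $\frac12+6(\phi_1-\frac12)^2$ if $\phi_2=\phi_1$, and to $\frac32+2(\phi_1-\frac12)^2$ if $\phi_2=-\phi_1$. Moreover $|\phi_1-\frac12|\ge|u-\frac12|$, and for $\beta>0$ the minimum over $u$ of $\beta(u-\frac12)^2+36(1-u)^2$ is $9\beta/(36+\beta)$. Hence

$$r(A_c)^2\ge\min\left(\frac12+\frac97,\ \frac32+\frac9{19}\right)=\frac{25}{14}.$$

On the other hand, take $\omega=(1,\frac78,\frac14)$ and $W=\frac{15}{64}zz^T$ with $z=(0,1,-2)^T$. Every $\omega_i^2+W_{ii}$ equals $1$, so this pair is feasible. It has $\tilde R_{A_c}^2=\frac6{64}+\frac{90}{64}=\frac32$. Thus $r(A_c)^2-\tilde r(A_c)^2\ge\frac27$. Both $r$ and $\tilde r$ are $1$-Lipschitz in $y$, so

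$$\xi(A_c)-\mu(A_c)>T_a/8\quad\text{for all averages in a fixed neighborhood of (14).} \tag{15}$$

**Example 1 (A wrong topology).** Let $A_*=A_o$ and $\omega_*=(1,1,0)$. The averages converge to (14). Almost surely, for all large $T_a$, condition (7) holds and yet $\xi(A_c)-\mu(A_c)>T_a/8$. So Theorem 2 of [1] fails even with every sensor installed, and the gap grows with the number of observations.

**Example 2 (The true topology).** Let $A_*=A_c$ and $\omega_*=(\sqrt2,\gamma,\gamma)$, where $\gamma=\sqrt{47/48}$. At (14) the averaged errors are $(1-\sqrt2,\ 1-\gamma,\ -\gamma,\ 2\gamma-1)$, all of magnitude less than $1$. By (15), for every $T_a$ there is an event of positive probability on which (7) holds and $\mu(A_*)\ne\xi(A_*)$.

Multiplying $p_0$, the state and the averages by $\lambda>0$ multiplies $r$, $\tilde r$ and $\varepsilon$ by $\lambda$, and leaves $\eta$ and $\zeta$ unchanged. A noise tolerance must therefore shrink in proportion to $\phi_{\min}$, as (11) does.

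**Example 3 (Different decisions when $\eta=0$).** Remove both flow meters, so that $\eta(A_c)=0$. For $\bar p$ near $1$, put $u=\sqrt{(49-\bar p^2)/48}$. If $|\bar q|\le2u$, then

$$\omega=(\bar p,\,-\bar q/2,\,-\bar q/2),\qquad W=(u^2-\bar q^2/4)\,zz^T,\qquad z=(0,1,-1)^T,$$

is a feasible pair with zero residual, so $\tilde r(A_c)=0$. The feasible states form a compact set, so $r(A_c)=0$ only if $\bar q\in\{0,\pm2u\}$.

Now let $A_{H_0}=A_c$, $A_*=A_o$ and $\omega_*=(1,1,0)$, so that $(\bar p,\bar q)\to(1,-1)$. Only the true state produces these limiting readings. By compactness the ML estimate is consistent, as [1, Definition 2] requires. Almost surely, the standard statistic tends to $+\infty$, while the relaxed statistic is eventually at most $0$. For every fixed $\rho>1$ and all large $T_a$, the Standard GLRT detects the change and the Relaxed GLRT misses it.

If instead $A_*=A_c$ and $\omega_*=(1,1,1)$, the averages $(\bar p,\bar q)=(1,-2+\varepsilon)$ give $\tilde r(A_*)=0<r(A_*)$ for arbitrarily small $\varepsilon>0$. Thus the eigenvalue hypotheses cannot simply be removed from Theorems 1–3.

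## VI. Conclusions and Discussion

The equality of the relaxed and original likelihoods claimed in [1] does not hold for all topologies, and for some sensor placements even the decisions differ in the limit. Two parts of the claim survive when the flow and injection sensors determine the observed flows. The likelihoods are equal for any topology that has a well-fitting state with nonzero observed flows, in the sense of (11). The decisions eventually agree for a fixed threshold when the hypotheses are separated.

Theorems 1 and 2 use only that the constraints involve squared coordinates and force zero flow on open pipelines. They therefore remain valid if bounds on squared pressures or flows are added to both problems. We do not claim that the constants are optimal, and we have not examined the detection probability formulas of [1].

## Appendix A. The Proof of Theorem 1

Since $\tilde r(A)\le R_A(\omega^\circ)\le\tau$, it suffices to show that $R_A(\hat\omega)\le\tilde R_A(\omega,W)$ for every feasible pair with $\tilde R_A(\omega,W)\le\tau$. For such a pair,

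$$\sqrt\eta\,\|(\phi-\phi^\circ)_K\|\le\|G_A(\omega-\omega^\circ)\|\le R_A(\omega)+R_A(\omega^\circ)\le2\tau\le\tfrac23\sqrt\eta\,\phi_{\min}.$$

Hence $|\hat\phi_l|\ge|\phi_l|\ge\phi_{\min}/3$ for $l\in K$. Bounding the Euclidean norm by the sum of absolute values,

$$\sqrt\zeta\,\|(\hat\phi-\phi)_K\|\le\sqrt\zeta\sum_{l\in K}\frac{W_{ll}}{|\hat\phi_l|+|\phi_l|}\le\frac{3\sqrt\zeta\,w}{2\eta\,\phi_{\min}}=\frac w{2\tau}.$$

By (8), the second factor in $w=(\sqrt{s^2+w}-s)(\sqrt{s^2+w}+s)$ is at most $2\tau$. So (9) and (8) give

$$R_A(\hat\omega)\ \le\ s+\frac w{2\tau}\ \le\ \sqrt{s^2+w}\ \le\ \tilde R_A(\omega,W). \tag{16}$$

This proves $\mu(A)=\xi(A)$, and (12) follows from (3).

For an optimal pair, equality holds throughout (16). The middle inequality is strict if $w>0$, so $W_{ll}=0$ on $K$. Under the additional assumptions equality must also hold in each (10), which forces $W_{nn}=0$. Then $W$ has zero diagonal, so $W=0$ and $X$ has rank one. ∎

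## Appendix B. The Proof of Theorem 3

Let $A=A_*$, and let $Z$ be the set of closed pipelines with zero true flow. Every nonempty subset of $Z$ is a forest and so has a leaf other than node $0$. The column of $B$ at that leaf is nonzero in exactly one row of the subset. Hence the rows of $B$ indexed by $Z$ are linearly independent.

The case $\varepsilon=0$ is trivial. Otherwise take a feasible pair with $\tilde R_A(\omega,W)\le\varepsilon$, and use the notation of Lemma 1. The constants in $O(\cdot)$ depend only on the network, the sensors and $\omega_*$.

By (8), $s\le\varepsilon$ and $w\le\varepsilon^2$. The map $G_A$ is injective on vectors that vanish on open pipelines, so $(\hat p,\phi)=\omega_*+O(\varepsilon)$. Every $W_{ll}$ is at most $w/\eta$. We can therefore choose $h\in\mathbb R^N$ with $\|h\|=O(w)$ and $[Bh]_l=-c_lW_{ll}$ for all $l\in Z$. Define

$$p_n'=\sqrt{\hat p_n^2+h_n},\qquad \phi_l'=\operatorname{sgn}(\phi_l)\sqrt{\phi_l^2+W_{ll}+[Bh]_l/c_l}.$$

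On $Z$ and on open pipelines, $\phi_l'=\phi_l$. For small $\varepsilon$, each $\hat p_n$ is positive and all the other radicands are bounded below by a positive constant. So $(p',\phi')$ is well defined and lies within $O(w)$ of $(\hat p,\phi)$. It satisfies (1), because $\hat\omega$ does and the two added terms $Bh$ cancel. As in (16), for sufficiently small $\varepsilon$,

$$R_A(p',\phi')\le s+O(w)\le s+\frac w{2\varepsilon}\le\sqrt{s^2+w}\le\tilde R_A(\omega,W).$$

Since the pair $(\omega_*,0)$ has residual $\varepsilon$, this proves $r(A)=\tilde r(A)$. ∎
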